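\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Tapered DEANN: Tight Bounds for Kernel Density Estimation\\
with Nearest Neighbors and a Reused Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DEANN algorithm estimates a kernel density over $n$ points from the $k$ nearest
neighbors of the query and $m$ random samples. Its fastest variant fixes the samples
during preprocessing. We determine how large such a fixed sample must be to give
relative error $\varepsilon$ on \emph{all} queries of density at least $\tau$. Let
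$p=\max\{k/n,\tau\}$. For the Gaussian, exponential and Laplacian kernels, with exact
neighbors, unrestricted dimension, and $\varepsilon,p,1/n$ below an absolute constant,
the best estimator needs
\[
 m=\Theta\left(\min\left\{n,\;
 \frac{\log^2(p/\tau)+\log(1/\tau)}{\varepsilon^2p}\right\}\right).
\]
DEANN does not attain this bound: for $n\tau\le k\le n/2$, we construct
high-dimensional inputs on which it fails with $n/8$ samples. Replacing its sharp
division into near and far points by a smooth one gives an optimal, unbiased estimator.
The squared-logarithm term remains a lower bound, in bits, when the sample is replaced
by an arbitrary summary of the data. For schemes that use priority sampling or several
data-independent indexes, the same guarantee takes
$\Theta(\min\{n,\log^2(1/\tau)/\varepsilon^2\})$ retrieved points when
$\tau\le\varepsilon$. The lower bounds concern schemes with no fresh randomness at
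query time.
\end{abstract}

\section{Introduction}

In \emph{Kernel Density Estimation (KDE)}, we store points
$x_0,\ldots,x_{n-1}\in\mathbb R^d$ and, given a query $y\in\mathbb R^d$, must approximate
\[
 \mu(y)=\frac1n\sum_{i=0}^{n-1}K(x_i,y).
\]
Our main example is the \emph{Gaussian kernel} $K(x,y)=\exp(-\|x-y\|_2^2)$, with the
bandwidth absorbed into the coordinates. For one query with $\mu(y)\ge\tau$, Random
Sampling (RS) achieves relative error $\varepsilon$ with $O(1/(\varepsilon^2\tau))$
samples.

The DEANN algorithm of \citet{KAP} asks a nearest neighbor index for $k$ points, adds up
their contributions, and samples $m$ of the other points. With exact neighbors,
$m=O(n/(k\varepsilon^2))$ suffices for one query \citep{MLE}. Since random memory access
is slow, the fastest implementation, \texttt{DEANNP}, shuffles the data once and gives
each query the next \emph{window} of $m$ consecutive entries. The same windows are
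eventually used again, and \citet[Section~4]{KAP} point out that an adversary could take
advantage of this. They do not quantify the damage.

We quantify it, and determine how much of it any estimator can avoid. We ask for a
\emph{robust} estimator: once its random choices are made, it should be accurate on every
query of density at least $\tau$, including queries chosen with knowledge of those
choices.

\subsection{Our contribution}

Our results are the following; Table~\ref{tbl} gives an overview.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item We show that exact nearest neighbors can make a reused sample \emph{worse}. For
 $n\tau\le k\le n/2$ and the Gaussian or exponential kernel, \texttt{DEANNP} needs
 $\Omega(\min\{n,dn/k\})$ samples to be robust in dimension $d\ge2$, whereas the cost of
 robust RS does not grow with $d$ (Theorem~\ref{thm:attack}).
\item We give an unbiased variant, \emph{tapered DEANN}, whose sample size is independent
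 of the dimension (Theorem~\ref{thm:upper}).
\item We prove that, in high dimension, this sample size is optimal up to a constant
 factor, jointly in $n$, $k$, $\varepsilon$ and $\tau$ (Corollary~\ref{cor:tight}). The
 squared-logarithm term holds, in bits, for any summary of the data, even with adaptive
 neighbor searches at arbitrary locations (Theorem~\ref{thm:summary}).
\item We obtain matching bounds, for $\tau\le\varepsilon$, for the more recent estimators
 that use several indexes or priority sampling (Theorem~\ref{thm:priority}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Costs for the Gaussian Kernel with Exact Search in Unrestricted Dimension.
Bounds are capped at $n$, and $\varepsilon$ is below a small constant. The first two rows
assume $n\tau\le k\le c_0n$ for a small constant $c_0$. The middle column is due to
\citet{MLE} and \citet{ZSPA}.}
\label{tbl}
\medskip
\begin{tabular}{lll}
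\toprule
 & One fixed query & All queries (this paper)\\
\midrule
$m$ for \texttt{DEANNP} & $O(n/(k\varepsilon^2))$ & more than $n/8$\\
$m$ for the best estimator & $O(n/(k\varepsilon^2))$ &
 $\Theta\big(\frac{n}{k\varepsilon^2}(\log^2\frac{k}{n\tau}+\log\frac1\tau)\big)$\\
Best $k+m$ at $\tau=1/n$ & $O(\sqrt n/\varepsilon)$ & $\Theta(\sqrt n\log n/\varepsilon)$\\
Priority schemes, $\tau\le\varepsilon$ & $O(1/\varepsilon^2)$ &
 $\Theta(\log^2(1/\tau)/\varepsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

The weakness of \texttt{DEANNP} is the boundary of the neighbor set. A tiny movement of
the query leaves the kernel values almost unchanged, but it can push precisely the
sampled points across this boundary. A smooth boundary removes the effect. A smaller
effect remains. If the relevant points have kernel value about $e^{-L}$, then a query can
favor any chosen half of about $L^2/\varepsilon^2$ of them by a factor $1+\varepsilon$.
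This gives the squared logarithm in our lower bounds.

Section~\ref{sect:theory} presents the algorithm and the results. The longer proofs are
in the appendices.

\textbf{Limitations.} We count retrieved and sampled points, and not the time spent
inside the index. The tight bounds assume exact search; for approximate search we have
only an upper bound. An algorithm that draws fresh samples for every query, and pays for
the random memory accesses, is not subject to our lower bounds. We report no experiments.

\subsection{Related work}

\textbf{Sums from nearest neighbors.} The combination of top-$k$ retrieval and uniform
sampling was used for partition functions by \citet{RV} and \citet{MLE}. \citet{CKNS}
combined near neighbor search with subsampling at several rates, and \citet{M26} showed
that $O(\log n)$ black-box indexes and $O(\log n/\varepsilon^2)$ retrieved points suffice.
The closest recent work is by \citet{ZSPA}. For attention, they prove that
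$\Theta(\sqrt n/\varepsilon)$ points are optimal with one index. They reduce this to
$O(1/\varepsilon^2)$ by encoding priority sampling \citep{DLT} in an extra coordinate, a
device we use in Theorem~\ref{thm:priority}. All of these guarantees are for a query
fixed in advance.

\textbf{Guarantees for all queries.} \citet{CSW} make KDE data structures accurate on all
queries by a net argument, which costs a factor of $d$ times a logarithm. Bounds based on
VC dimension \citep{LLS,JKPV} also pay a factor of $d$. Additive error $\alpha$ needs only
$O(1/\alpha^2)$ samples in any dimension \citep[see][]{PT}, which gives
$O(1/(\varepsilon^2\tau^2))$ in our setting. Without neighbors, our upper bound becomes
$O(\log(1/\tau)/(\varepsilon^2\tau))$. That special case can also be approached through
standard matrix concentration \citep{Tropp}, since each of our kernels is the square of a
positive semidefinite kernel. Our contribution concerns the interaction with the
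neighbors.

\textbf{Techniques.} Smooth splitting into near and far fields goes back to
\citet{Ewald}. Our deviation lemma uses the PAC-Bayesian argument with Gaussian
posteriors from margin theory \citep{LST}, applied at several scales in the spirit of
\citet{AB}. \citet{SST} give related bounds for smooth losses, with additional logarithmic
factors. The orthogonal configuration in our lower bounds is standard in margin theory,
and \citet{PT} use a similar one for additive KDE coresets.

\section{Preliminaries}

Let $[n]=\{0,\ldots,n-1\}$. Datasets may contain repeated points. The letter $C$ denotes
constants that may change from line to line.

We write $K=e^{-D}$. The \emph{standard kernels} are the Gaussian, exponential and
Laplacian kernels, for which $D(x,y)$ is $\|x-y\|_2^2$, $\|x-y\|_2$ and $\|x-y\|_1$. A
positive kernel is \emph{divisible} if $K(x,x)=1$ and $K^t$ is positive semidefinite for
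every $t>0$. The standard kernels are divisible \citep{Schoenberg}. Nearest neighbors are
ordered by increasing $D$, with ties broken by index. A search returns both indices and
coordinates. Throughout, $\varepsilon,\tau\in(0,1/2)$ and
\[
 p=\max\{k/n,\tau\},\qquad L=\ln(ep/\tau)\ge1.
\]
We fix a sufficiently small absolute constant $c_0>0$.

\begin{definition}
A \emph{scheme} draws a random seed, independently of the data, and is deterministic from
then on. It is \emph{robust} if, for every dataset, with probability at least $2/3$ over
the seed, its output satisfies $|Z(y)-\mu(y)|\le\varepsilon\mu(y)$ for all $y$ with
$\mu(y)\ge\tau$.

A \emph{$(k,m)$-estimator} is a scheme whose seed determines a set $W$ of $m$ indices, and
whose output is an arbitrary function of the seed, the query $y$, the points
$(x_i)_{i\in W}$, and the $k$ nearest neighbors of $y$.
\end{definition}

A given window of a random permutation is a uniformly random $m$-subset $W$. Let $A$ be
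the set of indices returned by the search, and let $w_i=K(x_i,y)$. By \texttt{DEANNP} we
mean the estimator
\begin{equation}\label{eq:deannp}
 \frac1n\sum_{i\in A}w_i+\frac{n-k}{n}\cdot\frac1{|W\setminus A|}\sum_{i\in W\setminus A}w_i ,
\end{equation}
where an empty average is zero.

\section{Algorithmic approach and theoretical limits}\label{sect:theory}

\subsection{How nearest neighbors hurt a reused sample}

We begin with an example in which the query hides the informative part of the sample
inside its neighbor set. It uses the classical neighborliness of the trigonometric moment
curve \citep{Gale}.

\begin{theorem}\label{thm:attack}
Let $K$ be the Gaussian or exponential kernel, $d\ge2$, $n\tau\le k\le n/2$, and
$s=\min\{k,\lfloor d/2\rfloor\}$. If $m\le sn/(8k)$, there is a dataset in $\mathbb R^d$
for which, with probability at least $3/4$, some query with $\mu(y)\ge\tau$ makes
\texttt{DEANNP} with exact neighbors return at most $0.6\,\mu(y)$.
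\end{theorem}

\begin{proof}
Put $2k$ distinct points on the curve
$t\mapsto\xi(\cos t,\sin t,\ldots,\cos st,\sin st)$. Let $B$ be the ball of radius
$\xi\sqrt s$ about the origin, and choose $\xi$ so small that $K\ge0.9$ on $B\times B$.
Put the other points so far away that their kernel values on $B$ are at most $0.08k/n$.

The expected number of curve points in $W$ is $2km/n\le s/4$. With probability at least
$3/4$, they are therefore contained in a set of $s$ curve points, say with parameters
$t_1,\ldots,t_s$. The trigonometric polynomial $-\prod_{j}(1-\cos(t-t_j))$ has degree $s$
and is maximized exactly at these parameters. Let $y\in B$ be a positive multiple of its
vector of nonconstant coefficients. All curve points have the same norm, so the $s$ chosen
points are the nearest to $y$ and belong to $A$. Thus $W\setminus A$ contains no curve
point, and \eqref{eq:deannp} is at most $1.08k/n$. On the other hand,
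$\mu(y)\ge1.8k/n\ge\tau$.
\end{proof}

If $d\ge2k$, $m>k$ and $m$ divides $n$, the adversary only needs to know the data and see
the outputs. In this case any $k$ curve points can be made the neighbor set. Suppose that
$W$ contains $b\le k$ curve points, of which $j$ lie outside $A$. By shrinking the curve
and moving the other points away, we make the output arbitrarily close to
$\frac kn+\frac{n-k}n\cdot\frac{j}{m-b+j}$, which is strictly increasing in $j$.
Exchanging one member of $A$ for another curve point thus reveals the difference of their
membership indicators in $W$. The window recurs every $n/m$ queries, and $2k$ visits to it
identify its curve points.

\subsection{Tapering the decomposition}

Fix a nondecreasing $C^2$ function $\rho:[0,\infty)\to[0,1]$ that is $0$ on $[0,1]$ and
$1$ on $[e,\infty)$. Algorithm~\ref{alg} counts only a part of each neighbor's
contribution exactly. This part falls smoothly to zero towards the boundary of the
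neighbor set, and the sample estimates all that is left.

\begin{algorithm}[h]
\caption{Tapered DEANN.}\label{alg}
\textbf{Input:} Query $y$, window $W$ of $m$ indices, set $A$ of $k$ indices returned by
the search.\\
\textbf{Output:} An estimate of $\mu(y)$.
\begin{algorithmic}[1]
\State $w_i\gets K(x_i,y)$ for $i\in A\cup W$.
\State $\ell\gets\lfloor\max_{i\in A}\ln(1/w_i)\rfloor$. \Comment{$\ell=0$ if $k=0$}
\State $h_i\gets w_i\,\rho(e^\ell w_i)$ for $i\in A$, and $h_i\gets0$ for $i\in W\setminus A$.
\State \Return $Z=\frac1n\sum_{i\in A}h_i+\frac1m\sum_{i\in W}(w_i-h_i)$.
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $k+m$ kernel evaluations, and it is plain RS when $k=0$. If
$y$ and $A$ are independent of $W$, then $\E[Z]=\mu(y)$ by linearity. Like DEANN, it is
therefore unbiased however poor the neighbors are.

The analysis rests on the following lemma, which we also use in
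Section~\ref{sect:priority}.

\begin{lemma}\label{lem:dev}
Let $K$ be divisible. Let $\chi:[0,\infty)\to\mathbb R$ be $C^2$, zero on $[0,1]$, and
constant on $[9,\infty)$. Let $q\ge1$, $\lambda,\delta\in(0,1]$ and
$\Gamma\ge q^2+\ln(1/\delta)$. Suppose each element $\omega$ of a finite set carries a
point $x_\omega$ and a level $t_\omega\ge e^{-q}$. Let $\omega_1,\ldots,\omega_N$ be
independent random elements, or a uniform sample without replacement, and put
\[
 z_i(y)=\frac{K(x_{\omega_i},y)}{t_{\omega_i}},\qquad
 V(y)=Ne^{-\Gamma}+\E\sum_{i=1}^N\min\{1,z_i(y)^2\}.
\]
With probability at least $1-\delta$, every $y$ satisfies
\[
 \Big|\sum_i\chi(z_i(y))-\E\sum_i\chi(z_i(y))\Big|\le C\Big(\lambda V(y)+\frac\Gamma\lambda\Big)
 \quad\text{and}\quad
 |\{i:z_i(y)\ge1\}|\le C(V(y)+\Gamma),
\]
where $C$ depends only on $\chi$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:dev}. \end{proof}

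\begin{theorem}\label{thm:upper}
Let $K$ be divisible, $0\le k\le n$ and $\delta\in(0,1)$. Let $W$ be a uniformly random
$m$-subset of $[n]$, where
\[
 m\ge\min\left\{n,\;C\,\frac{L^2+\ln(1/(\tau\delta))}{\varepsilon^2p}\right\}
\]
for a sufficiently large absolute constant $C$. With probability at least $1-\delta$,
Algorithm~\ref{alg} with exact neighbors has relative error at most $\varepsilon$ on all
$y$ with $\mu(y)\ge\tau$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

A permutation has $n$ cyclic windows. Taking $\delta=1/(3n)$ therefore protects permuted
sampling against any number of adaptive queries, even if the permutation is public.

The theorem extends to approximate search. Suppose that every omitted point has
$D\ge\gamma^{-1}\max_{i\in A}D(x_i,y)$ for a known $\gamma\ge1$. If we divide by $\gamma$
before rounding in line~2, the theorem holds with $p$ replaced by
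$\tau(p/\tau)^{1/\gamma}$. This is also proved in Appendix~\ref{app:upper}.

\subsection{How far any estimator can go}

One might hope to do better with a coreset, or with some other representation of the far
field. A \emph{$(k,b)$-summary scheme} stores $b$ bits, computed in any way from the
dataset and the seed. To answer a query, it reads these bits and makes adaptive exact
nearest neighbor searches on the dataset. The searches may be at arbitrary locations, and
together they return at most $k$ points. The scheme has no other access to the data.

\begin{theorem}\label{thm:summary}
Let $K$ be a standard kernel and $\varepsilon,p,1/n\le c_0$. In sufficiently high
dimension, every robust $(k,b)$-summary scheme has
$b=\Omega(\min\{n,L^2/(\varepsilon^2p)\})$, and every robust $(k,m)$-estimator satisfies
the same bound on $m$. For the Gaussian and exponential kernels, $d\ge L^2/\varepsilon^2$
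suffices.
\end{theorem}
\begin{proof} See Appendix~\ref{app:summary}. \end{proof}

A sample chosen without looking at the data has a second cost, because it must be accurate
in about $1/p$ separate regions.

\begin{lemma}\label{lem:log}
Under the assumptions of Theorem~\ref{thm:summary}, every robust $(k,m)$-estimator has
$m=\Omega(\min\{n,\log(1/p)/(\varepsilon^2p)\})$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:log}. \end{proof}

\begin{corr}\label{cor:tight}
Let $K$ be a standard kernel, let $\varepsilon,1/n\le c_0$, and let the dimension be
unrestricted.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $p\le c_0$, the least $m$ for which a robust $(k,m)$-estimator exists is
\[
 \Theta\left(\min\left\{n,\;\frac{\log^2(p/\tau)+\log(1/\tau)}{\varepsilon^2p}\right\}\right).
\]
\item If $\tau=1/n$, the least possible $k+m$ is
$\Theta(\min\{n,\sqrt n\log n/\varepsilon\})$.
\end{enumerate}
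Tapered DEANN attains both bounds.
\end{corr}

\begin{proof}
Since $\ln(1/\tau)\le L^2+\ln(1/p)$, part (a) follows from Theorems~\ref{thm:upper}
and~\ref{thm:summary} and Lemma~\ref{lem:log}. For (b), if $n^{1/4}\le k\le c_0n$, then (a)
gives $m=\Theta(\min\{n,n\log^2n/(k\varepsilon^2)\})$, and we balance $k$ and $m$. A
smaller $k$ forces $m=\Omega(\min\{n,n^{3/4}/\varepsilon^2\})$, and a larger $k$ is already
$\Omega(n)$.
\end{proof}

\subsection{Several indexes and priority sampling}\label{sect:priority}

A \emph{priority scheme} uses its seed to choose any number of finite lists. An entry of a
list is a pair $(i,\pi)$ with $i\in[n]$ and $\pi>0$, and its \emph{priority} for the query
$y$ is $\pi K(x_i,y)$. The scheme may adaptively request the entries of highest priority
in any list, with ties broken by position. It receives these entries and their points, and
has no other access to the data. Its \emph{cost} is the maximum number of entries returned
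for one query. The model includes direct reads, indexes on random subsets, and the lifted
index of \citet{ZSPA}.

\begin{theorem}\label{thm:priority}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every divisible kernel, there is a robust priority scheme of cost
$O(\min\{n,\log^2(1/(\varepsilon\tau))/\varepsilon^2\})$ that makes one request to one
list. For the Gaussian kernel, this request is an exact nearest neighbor search in
$\mathbb R^{d+1}$.
\item Let $K$ be a standard kernel and $\varepsilon,\tau,1/n\le c_0$. In sufficiently high
dimension, every robust priority scheme has cost
$\Omega(\min\{n,\log^2(1/\tau)/\varepsilon^2\})$. For the Gaussian and exponential kernels,
$d\ge\ln^2(1/\tau)/\varepsilon^2$ suffices.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:priority}. \end{proof}

The two bounds match when $\tau\le\varepsilon$. In particular, the $O(1/\varepsilon^2)$
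bound for a fixed query cannot be extended to all queries.

\appendix

\section{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

By scaling, we may assume $|\chi|\le1$. Below, $g$ is a standard normal variable.

\paragraph{Taking a root of the kernel.}
The kernel $K^{1/q}$ has a feature map into the unit sphere of a Hilbert space. Projecting
onto the span of the features of the points $x_\omega$, we obtain unit vectors $v_\omega$
in a finite-dimensional space and, for each $y$, a vector $u$ with $\|u\|\le1$ and
$\langle u,v_\omega\rangle=K(x_\omega,y)^{1/q}$ for all $\omega$. Define
\[
 a_\omega=t_\omega^{1/q}\ge1/e,\qquad
 F_\omega(a)=\chi\big((\max\{a,0\}/a_\omega)^q\big),\qquad
 I_\omega(a)=\mathbf 1[a\ge a_\omega].
\]
Then $F_{\omega_i}(\langle u,v_{\omega_i}\rangle)=\chi(z_i(y))$. For $a>0$ and
$z=(a/a_\omega)^q$,
\[
 F_\omega''(a)=\frac{q^2z^2\chi''(z)+q(q-1)z\chi'(z)}{a^2}.
\]
This vanishes unless $1\le z\le9$, and in that case $a\ge1/e$. We can thus set
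$\sigma^{-2}=C_1\Gamma$, with $C_1\ge8e^2$ depending only on $\chi$, so that
\begin{equation}\label{eq:F}
 |F_\omega|\le I_\omega,\qquad |F_\omega''|\le\sigma^{-2}I_\omega.
\end{equation}
Let $T_s\psi(a)=\E\psi(a+\sqrt s\,g)$, so that $T_sT_t=T_{s+t}$. For a family
$\psi=(\psi_\omega)$ of bounded measurable functions, write
\[
 S_u\psi=\sum_i\psi_{\omega_i}(\langle u,v_{\omega_i}\rangle),\qquad
 \bar S_u\psi=\E[S_u\psi].
\]

\paragraph{One scale.}
Fix $\psi$ and $s,\eta,\delta'>0$. We claim that, with probability at least $1-\delta'$,
all $u$ with $\|u\|\le1$ satisfy
\begin{equation}\label{eq:pb}
 (S_u-\bar S_u)T_s\psi\le\frac\eta2(S_u+\bar S_u)T_s(\psi^2)
 +\frac{1/(2s)+\ln(1/\delta')}{\eta}.
\end{equation}
For any vector $\theta$, put
$Y(\theta)=\eta(S_\theta-\bar S_\theta)\psi-\frac{\eta^2}2(S_\theta+\bar S_\theta)\psi^2$.
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Hence every bounded
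random variable $\xi$ satisfies $\E e^{\xi-\xi^2/2}\le e^{\E\xi+\E\xi^2/2}$, and
independence gives $\E e^{Y(\theta)}\le1$. The same holds without replacement, because the
expectation of a continuous convex function of a sample sum is then at most its value with
replacement \citep[Theorem~4]{Hoeffding}.

By Fubini's theorem and Markov's inequality, $\int e^Y\,dN(0,s\,\mathrm{Id})\le1/\delta'$
with probability at least $1-\delta'$. On this event, a change of measure and Jensen's
inequality give, for every $u$,
\[
 \int Y\,dN(u,s\,\mathrm{Id})\le\frac{\|u\|^2}{2s}+\ln(1/\delta').
\]
The first term is the relative entropy of the two Gaussians. Under $N(u,s\,\mathrm{Id})$,
the variable $\langle\theta,v_\omega\rangle$ has the law of
$\langle u,v_\omega\rangle+\sqrt s\,g$. This proves \eqref{eq:pb}.

\paragraph{The smoothed indicator.}
Let $H_\omega=T_{\sigma^2}I_\omega$. For $a\ge0$ and $z=(a/a_\omega)^q$, we claim that
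\[
 H_\omega(a)\le e\min\{1,z^2\}+e^{-\Gamma}.
\]
This is clear if $a\ge a_\omega$. Otherwise, write $a=(1-\beta)a_\omega$. The Gaussian tail
bound gives $H_\omega(a)\le\exp(-\beta^2a_\omega^2/(2\sigma^2))\le e^{-4\Gamma\beta^2}$. For
$\beta\ge1/2$, this is at most $e^{-\Gamma}$. For $\beta<1/2$, it is at most
\[
 e^{-4q^2\beta^2}\le e^{1-4q\beta}\le e(1-\beta)^{2q}=ez^2.
\]
Consequently $\bar S_uH\le eV(y)$ for the vector $u$ that belongs to $y$. Apply
\eqref{eq:pb} with $\psi=I$, $s=\sigma^2$, $\eta=1$ and $\delta'=\delta/2$, and rearrange:
\begin{equation}\label{eq:H}
 S_uH\le3\bar S_uH+C\Gamma\le C(V(y)+\Gamma).
\end{equation}
Since $I_\omega\le2H_\omega$, this proves the second assertion of the lemma.

\paragraph{All scales.}
We suppress the index $\omega$. Put $s_j=4^{-j}\sigma^2$, $\psi_0=F$, and
$\psi_j=F-T_{3s_j}F$ for $j\ge1$. Then $T_{s_j}\psi_j=T_{s_j}F-T_{s_{j-1}}F$ for $j\ge1$,
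so $F=\sum_{j\ge0}T_{s_j}\psi_j$ pointwise.

For $s\le t$ we have $T_sI\le2T_tI$. Indeed, below the threshold $T_sI$ increases with $s$,
and at or above it $T_tI\ge1/2$. The heat equation gives
$T_tF-F=\frac12\int_0^tT_sF''\,ds$. Together with \eqref{eq:F}, this shows for $j\ge1$ that
\[
 |\psi_j|\le\tfrac32\,4^{-j}\min\{1,2T_{3s_j}I\},\qquad
 T_{s_j}(\psi_j^2)\le\tfrac92\,16^{-j}\,T_{s_{j-1}}I\le9\cdot16^{-j}H.
\]
The bound $T_{s_j}(\psi_j^2)\le9\cdot16^{-j}H$ also holds for $j=0$, by \eqref{eq:F}.

Apply \eqref{eq:pb} to $\psi_j$ and to $-\psi_j$, with $s=s_j$, $\eta=8^j\lambda$ and
$\delta'=2^{-j-3}\delta$. These failure probabilities sum to $\delta/2$. Adding the
inequalities gives
\[
 |(S_u-\bar S_u)F|\le9\lambda(S_u+\bar S_u)H
 +\sum_{j\ge0}\frac{4^j/(2\sigma^2)+\ln(2^{j+3}/\delta)}{8^j\lambda}.
\]
The last sum is at most $C\Gamma/\lambda$. The first assertion now follows from
\eqref{eq:H} and $\lambda\le1$. \qed

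\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $m=n$, the output is exact. Otherwise, write $\mu=\mu(y)\ge\tau$. Every $i\notin A$ has
$w_i\le e^{-\ell}$, so $\rho(e^\ell w_i)=0$. The error $Z-\mu$ is therefore the difference
between the means of $w_i(1-\rho(e^\ell w_i))$ over $W$ and over $[n]$. In particular, it
depends on the neighbor set only through $\ell$.

Let $\chi(z)=z(\rho(z)-\rho(z/e))$, which vanishes outside $[1,e^2]$. For $w>0$,
telescoping gives
\begin{equation}\label{eq:shells}
 w(1-\rho(e^\ell w))=\sum_{j\ge\ell}e^{-j-1}\chi(e^{j+1}w).
\end{equation}
For every pair of integers $0\le\ell\le j$, apply Lemma~\ref{lem:dev} to the sample $W$,
with all levels equal to $e^{-j-1}$, failure probability $4^{-j-1}\delta$, and
\[
 q=j+1,\qquad\lambda=\varepsilon e^{-(j-\ell)/2},\qquad
 \Gamma_j=3(j+1)^2+\ln\frac1{\tau\delta}.
\]
The failure probabilities sum to $\delta\sum_j(j+1)4^{-j-1}<\delta$. As
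$\min\{1,z^2\}\le z$, we have $V(y)\le m(\tau+e^{j+1}\mu)\le2me^{j+1}\mu$. Term $j$ of
\eqref{eq:shells} thus contributes an error of at most
$C(\lambda\mu+e^{-j}\Gamma_j/(\lambda m))$. Summing over $j\ge\ell$, we obtain,
simultaneously for all queries under consideration,
\begin{equation}\label{eq:err}
 |Z-\mu|\le C\left(\varepsilon\mu+
 \frac{e^{-\ell}\big(\ell^2+\ln(1/(\tau\delta))\big)}{\varepsilon m}\right).
\end{equation}

Each of the $k$ neighbors has kernel value at least $e^{-\ell-1}$, and $\mu\ge\tau$. Hence
\begin{equation}\label{eq:level}
 e^{-\ell}\le e\mu/p.
\end{equation}
If $\ell\le2L$, this gives $\ell^2e^{-\ell}\le4eL^2\mu/p$. If $\ell>2L$, we use that
$x^2e^{-x}$ decreases for $x\ge2$, and get
$\ell^2e^{-\ell}\le4L^2e^{-2L}\le4L^2\mu/p$. So the right side of \eqref{eq:err} is at most
$C\varepsilon\mu$ once $m\ge(L^2+\ln(1/(\tau\delta)))/(\varepsilon^2p)$. Rescaling
$\varepsilon$ by a constant proves the theorem.

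For approximate search, the modified choice of $\ell$ still ensures $w_i\le e^{-\ell}$ for
$i\notin A$, so \eqref{eq:err} holds. The smallest returned kernel value is at most
$\mu/p$. Therefore $e^{-\ell}\le e(\mu/p)^{1/\gamma}\le e\mu/p'$, where
$p'=\tau(p/\tau)^{1/\gamma}\ge\tau$. This replaces \eqref{eq:level}, and the rest of the
proof is unchanged. \qed

\section{Proof of Theorem~\ref{thm:summary}}\label{app:summary}

In all the lower bounds, $\eta=100\varepsilon\le1/4$ and $\Delta$ denotes Hamming distance.
Each construction uses finitely many test queries. We call points or clusters \emph{remote}
if they are so far away that, together, they change the density at each test query of
another cluster by a relative amount below $\varepsilon/10$. Note that no output is
accurate for two densities $\mu'\le(1-3\varepsilon)\mu$ at once.

\begin{lemma}\label{lem:gadget}
For every standard kernel and integer $r\ge1$, there are points $x(i,a)$ for $i\in[r]$ and
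$a\in\{\pm1\}$, points $y(s)$ for $s\in\{\pm1\}^r$, and a number $w$, such that
\[
 K(x(i,a),y(s))=\begin{cases}w&\text{if }a=s_i,\\ we^{-\eta}&\text{otherwise,}\end{cases}
 \qquad\text{and}\qquad we^{-\eta}\ge e^{-2\eta\sqrt r}.
\]
For the Gaussian and exponential kernels, the points lie in $\mathbb R^r$.
\end{lemma}

\begin{proof}
Take $x(i,a)=Rae_i$ and $y(s)=Rs/\sqrt r$. The squared distances are
$2R^2(1\mp1/\sqrt r)$. For both Euclidean kernels, the smaller value of $D$ is at most
$1-1/(2\sqrt r)$ times the larger. Choose $R$ so that the two values differ by $\eta$. The
larger is then at most $2\eta\sqrt r$. The Laplacian case follows from the exponential
case, since every finite Euclidean set embeds isometrically into a finite-dimensional
$\ell_1$ space.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\mathcal Z\subseteq\{\pm1\}^t$ have at least $\frac23\cdot2^t$ elements. Suppose each
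$z\in\mathcal Z$ has a $b$-bit label and a set $O(z)$ of at most $t/100$ coordinates. Suppose
also that $\Delta(z,z')\le t/4$ whenever $z'\in\mathcal Z$ has the same label as $z$ and
agrees with $z$ on $O(z)$. Then $b\ge0.09t-1$.
\end{lemma}

\begin{proof}
Group the vectors by their label, their set $O(z)$, and their values on this set. With
$h_2$ the binary entropy, there are at most $2^{b+(h_2(0.01)+0.01)t}$ groups. Each lies in
a Hamming ball of radius $t/4$, so it has at most $2^{h_2(1/4)t}$ elements. Finally,
$h_2(0.01)+0.01+h_2(1/4)<0.91$.
\end{proof}

\paragraph{The datasets.} Set
\[
 \kappa=\lceil pn\rceil,\quad
 r=\min\{\kappa,\lfloor(L/(2\eta))^2\rfloor\},\quad
 g=\lceil100\kappa/r\rceil,\quad
 M=\lfloor n/(303\kappa)\rfloor .
\]
Then $100\kappa\le gr\le101\kappa$, and $M\ge100$ because $c_0$ is small. Take $M$ mutually
remote translates $x_j(i,a)$, $y_j(s)$ of the configuration in Lemma~\ref{lem:gadget}. A
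vector $z=(z_j)_{j\in[M]}$ with $z_j\in\{\pm1\}^r$ defines the following dataset. Every
location $x_j(i,a)$ holds $g$ \emph{decoys}. For every coordinate $(j,i)$, another $g$
\emph{signal points} lie at $x_j(i,z_{j,i})$. The remaining $n-3grM\ge0$ points lie at a
fixed remote location. The indices do not depend on $z$, and the decoys have the smallest
indices.

All points of cluster $j$ have kernel value at least $e^{-L}=\tau/(ep)$ at $y_j(s)$. Hence
every test query $y_j(s)$ has density at least $300\kappa\tau/(epn)\ge\tau$. The cluster
contributes at most $3grw$ to $n\mu(y_j(s))$, and each disagreement between $s$ and $z_j$
lowers this contribution by $gw(1-e^{-\eta})\ge gw\eta/2$. Thus $r/4$ disagreements lower
it by a fraction of at least $\eta/24>4\varepsilon$. We conclude:
\begin{equation}\label{eq:sep}
 \text{if one output is accurate at $y_j(z_j)$ for both $z$ and $z'$, then }
 \Delta(z_j,z_j')\le r/4 .
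\end{equation}

\paragraph{What the searches reveal.}
By averaging, we can fix a seed for which the scheme is accurate on all test queries for a
set $\mathcal Z$ of at least two thirds of the vectors $z$. For $z\in\mathcal Z$, run the
$M$ queries $y_j(z_j)$. Put a coordinate in $O(z)$ if one of the resulting searches returns
all $g$ decoys at one of its two locations. Each query adds at most $k/g\le r/100$
coordinates, so $|O(z)|\le Mr/100$.

Consider one of these searches and a coordinate outside $O(z)$. Each of its two locations
has a decoy that was not returned. Its signal points, at whichever location they lie, come
after that decoy in the neighbor order. Moving them therefore does not change the answer
to the search.

Now let $z'\in\mathcal Z$ have the same summary as $z$ and agree with $z$ on $O(z)$. By
induction over the searches, each query $y_j(z_j)$ has the same execution on both datasets.
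By \eqref{eq:sep}, $\Delta(z,z')\le Mr/4$. Lemma~\ref{lem:count} gives
$b\ge0.09Mr-1=\Omega(Mr)$. Since $M\kappa=\Omega(n)$ and $M=\Omega(\min\{n,1/p\})$, we have
$Mr=\Omega(\min\{n,L^2/(\varepsilon^2p)\})$. For the Euclidean kernels, the dimension used
is $r\le L^2/\varepsilon^2$.

For a $(k,m)$-estimator, the seed fixes $W$, and each index has at most two possible
locations in our datasets. The sample is thus described by $m$ bits, and the same argument
applies with $b=m$. \qed

\section{Proof of Lemma~\ref{lem:log}}\label{app:log}

If $\varepsilon^2pn\le20$, Theorem~\ref{thm:summary} already gives $m=\Omega(n)$.
Otherwise, let
\[
 M=\big\lfloor\min\{1/(20p),\,e^{\varepsilon^2pn/4}\}\big\rfloor\ge16 .
\]
Choose $M$ mutually remote sites and put $k$ decoys at each, using the smallest indices.
Draw $J\in[M]$ uniformly. Given $J$, each of $\lceil n/2\rceil$ signal points independently
goes to site $j$ with probability $4p(1+\eta\mathbf 1[j=J])$, and otherwise to one further
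remote location. All remaining points also lie at that location. The test queries are the
sites.

The number of signal points at a site has mean $\nu=4p\lceil n/2\rceil\ge2pn$, except that
the mean is $(1+\eta)\nu$ at site $J$. By the Chernoff bound, all these numbers are within
a factor $1\pm\varepsilon$ of their means, except with probability
$2Me^{-2\varepsilon^2pn/3}\le1/12$. In that event, every site has density at least $\tau$.
Moreover, since $k\le\nu/2$, the density at site $J$ exceeds all the others by a factor of
at least $1+40\varepsilon$. Taking the site with the largest estimate therefore identifies
$J$ with probability greater than $1/2$.

The $k$ nearest neighbors of a site are its decoys, which reveal nothing about $J$. Given
the seed, the only other information consists of at most $m$ signal points. Compare the law
of one signal point given $J$ with its law when $\eta=0$. The relative entropy is at most
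the $\chi^2$-divergence, which is at most $4p\eta^2+2(4p\eta)^2\le8p\eta^2$. So the mutual
information between $J$ and the observations is at most $8mp\eta^2$. Fano's inequality
yields
\[
 \frac12\le\frac{8mp\eta^2+\ln2}{\ln M}.
\]
Hence $m=\Omega(\log M/(\varepsilon^2p))$, which is the claimed bound. \qed

\section{Proof of Theorem~\ref{thm:priority}}\label{app:priority}

\paragraph{Upper bound.}
Cost $n$ is achieved by retrieving all points. For the other bound, it suffices to obtain
relative error $O(\varepsilon)$ when $\varepsilon$ is below a small constant. Let
\[
 B=C_2\ln^2(1/(\varepsilon\tau))/\varepsilon^2,\qquad N=\lceil8B/\tau\rceil,\qquad q=\ln N,
\]
where the absolute constant $C_2$ is large enough that $B\ge q^2/\varepsilon^2$. Draw
independent uniform indices $j_1,\ldots,j_N$, and form the list of entries $(j_i,1/i)$.
Their priorities are $P_i=K(x_{j_i},y)/i$. For the Gaussian kernel, $P_i$ is the kernel
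value between $(x_{j_i},\sqrt{\ln i})$ and $(y,0)$, so a request is a nearest neighbor
search in $\mathbb R^{d+1}$. Define
\[
 G(\theta)=\sum_{i=1}^N\rho(P_i/\theta),\qquad
 c_\rho=\int_0^\infty\rho(1/s)\,ds\in[1/e,1].
\]
The scheme finds the largest $\theta_*\in\{1,\frac12,\frac14,\ldots\}$ with
$G(\theta_*)\ge B$, and outputs $\theta_*G(\theta_*)/c_\rho$. We show that this is accurate
and that it can be computed from the top $O(B)$ entries.

For $0<z\le N$, comparing sums with integrals gives
\[
 c_\rho z-1\le\sum_{i=1}^N\rho(z/i)\le c_\rho z,\qquad
 \sum_{i=1}^N\min\{1,z^2/i^2\}\le2z .
\]
For each power of two $\theta\in[1/N,1]$, apply Lemma~\ref{lem:dev} with $\chi=\rho$,
elements $\omega_i=(j_i,i)$, levels $\theta i$, and parameters $\lambda=\varepsilon$,
$\delta=1/(3N)$ and $\Gamma=3q^2$. Write $M_\theta=\mu(y)/\theta$. The two estimates above,
with $z=K(x_j,y)/\theta$ and averaged over $j\in[n]$, give
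$|\E G(\theta)-c_\rho M_\theta|\le1$ and $V(y)\le2M_\theta+1$. So with probability at least
$2/3$, for all these $\theta$ and all $y$,
\begin{equation}\label{eq:G}
 |G(\theta)-c_\rho M_\theta|\le C\varepsilon(M_\theta+B),\qquad
 |\{i:P_i\ge\theta\}|\le C(M_\theta+B).
\end{equation}
We may assume $C\varepsilon\le1/100$.

Let $\mu(y)\ge\tau$. Some power of two $\theta\in[1/N,1]$ has $4B\le M_\theta<8B$, and for
this $\theta$ we have $G(\theta)\ge B$ by \eqref{eq:G}. Hence $\theta_*\ge1/N$ and
$M_{\theta_*}<8B$. Conversely, $G(\theta_*)\ge B$ and \eqref{eq:G} imply
$M_{\theta_*}\ge B/2$. The first inequality in \eqref{eq:G} now shows that the output has
relative error $O(\varepsilon)$. The second shows that at most $9CB$ entries have priority
at least $\theta_*$. No other entry contributes to $G(\theta)$ for any $\theta\ge\theta_*$.
Evaluating $G$ on the top $\lceil9CB\rceil$ entries therefore gives the same $\theta_*$ and
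the same output.

\paragraph{Lower bound.}
Use Lemma~\ref{lem:gadget} with
\[
 r=\min\left\{n,\left\lfloor\left(\frac{\ln(1/(2\tau))}{2\eta}\right)^2\right\rfloor\right\}\ge100 .
\]
For $z\in\{\pm1\}^r$, put $\lfloor n/r\rfloor$ points with fixed indices at each
$x(i,z_i)$, and put the rest at a fixed remote location. At least half of the points have
kernel value at least $2\tau$ at every $y(s)$, so all these queries have density at least
$\tau$. As in \eqref{eq:sep}, one output can be accurate at $y(z)$ for both $z$ and $z'$
only if $\Delta(z,z')\le r/4$.

Suppose the cost is at most $r/100$. Fix a seed for which the scheme is accurate on all
test queries for a set $\mathcal Z$ of at least two thirds of the vectors $z$. Let $O(z)$ be
the set of coordinates from which a point is returned when the query $y(z)$ is run on the
dataset $z$. In this run, the points of every coordinate have the larger kernel value $w$.
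Changing $z$ outside $O(z)$ leaves the returned entries unchanged and can only lower the
priorities of the others. The execution thus stays the same. Lemma~\ref{lem:count} applies
with $b=0$ and gives $0\ge0.09r-1$, a contradiction. The cost therefore exceeds $r/100$.
\qed

\end{document}
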